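# What Doob's Lagrangian Computes: An Eyring–Kramers Law for Gaussian Paths and an Asymptotically Exact Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

A method for rare transitions should deliver the rate, including its prefactor, and the law of the reactive trajectories. Doob's Lagrangian (DL) aims to sample these trajectories without simulating the dynamics during training, by minimizing a control cost over paths of Gaussians. With the transit time optimized, it is known to give the Arrhenius exponent. We determine its value up to $o(1)$ for overdamped dynamics across one saddle, in any dimension. The minimal action $S$ satisfies $e^{-S}\sim C\sqrt{\epsilon}\,k$, where $k$ is the Eyring–Kramers rate, $\epsilon$ is the temperature, and $C$ is explicit. The optimal Gaussians have width $\epsilon^{1/4}$ along the path, in place of the thermal width $\epsilon^{1/2}$. On a single curved channel, mixtures need at least $\epsilon^{-1/4+o(1)}$ components to remove the loss. We then show that moving the time integral inside the square removes it with one Gaussian. The new objective is still simulation-free, and its infimum is $-\log k+o(1)$. Every asymptotic minimizer defines a time-independent drift whose reactive trajectories approach the exact transition path ensemble in total variation.

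## 1 Introduction

Transitions between metastable states are too rare to observe by direct simulation, so one looks for a controlled dynamics that makes them frequent without distorting them. DL (Du et al., 2024) searches among dynamics with Gaussian marginals, whose cost can be evaluated without integrating any trajectory. Anonymous (2026) proposed optimizing the transit time $T$ as well, and identified the resulting small-noise value with the Freidlin–Wentzell quasipotential. They observed that the learned transitions are unusually fast and attributed this to the Gaussian marginals. They named rate estimation and Gaussian mixtures as next steps.

Agreement at the level of the quasipotential allows an error $e^{o(1/\epsilon)}$ in the rate. It also allows the learned and true path laws to be asymptotically singular. Deciding whether the method recovers the kinetics requires the action up to $o(1)$, uniformly over unbounded transit times. We carry out this analysis and use it to repair the objective.

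**Contributions.**

- **A sharp law for DL.** We compute the infimum of the action over all Gaussian paths and all $T$, and the shape of its asymptotic minimizers (Theorem 3.1).
- **A lower bound for mixtures.** One component per channel does not suffice, even with arbitrary log-concave components and an arbitrary drift (Theorem 3.2).
- **An asymptotically exact objective.** A time-averaged action on the same Gaussian paths recovers both the Eyring–Kramers rate and the transition path ensemble, without a committor as input (Theorem 4.1).

## 2 Related Work

**Gaussian approximation of paths.** Variational Gaussian approximations of diffusions were developed by Archambeau et al. (2007) and Pinski et al. (2015). The closest result to Theorem 3.1 is due to Lu, Stuart & Weber (2017). For bridges of duration $1/\epsilon$, with fluctuations on the scale $\sqrt\epsilon$, they obtain a $\Gamma$-limit that identifies the leading order of the variational problem. We resolve the logarithmic and constant terms, with the duration free. Accuracy results near a nondegenerate mode (Katsevich & Rigollet, 2024) do not apply, because an instanton can be shifted in time. These zero modes are classical in physics (Caroli et al., 1981). Our proof uses the free-energy structure of Gaussian dynamics (Lambert et al., 2022) and a weighted-length argument in the style of Modica (1987).

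**Committors and controlled diffusions.** The committor generates the exact transition path ensemble (E & Vanden-Eijnden, 2006; Lu & Nolen, 2015). Samplers built on this fact require an approximate committor or learn one from trajectories (Yuan et al., 2023; Singh & Limmer, 2024; Du et al., 2026). Entropy bounds on rates underlie variational path sampling (Das et al., 2022). Theorem 4.1 shows that such a bound can be saturated by optimizing only a curve of means and covariances.

**Time averaging.** Replacing a control by its average given the position is a standard use of occupation measures (Kurtz & Stockbridge, 1998). The resulting cost has the form of the density–current rate function (Chetrite & Touchette, 2015). Related autonomous fields appear in generative modeling (Lee et al., 2026) and are fitted to reactive trajectory data by Aggarwal et al. (2026). Our contribution is the proof that this averaging removes the Gaussian variational gap as $\epsilon\to0$.

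## 3 Theory

All limits are taken as $\epsilon\to0$, with the potential fixed. Proofs are in Appendix A.

### 3.1 Background and notation

**Stochastic system.** On $\mathbb R^d$, consider

$$dX_t=-\nabla U(X_t)\,dt+\sqrt{2\epsilon}\,dW_t,\qquad \pi\propto e^{-U/\epsilon}. \tag{1}$$

**Assumption 3.1 (One barrier).** *The potential $U$ is smooth, has finitely many critical points, and has derivatives of polynomial growth. It satisfies $\Delta U\le C(1+|\nabla U|^2)$, and $x\cdot\nabla U\ge c|x|^2$ for large $|x|$. Its critical points in $\{U\le0\}$ are two minima $A,B$ and an index-one saddle at the origin. All three are nondegenerate, and $U(0)=0$. The set $\{U<0\}$ has two components $\Omega_A\ni A$ and $\Omega_B\ni B$. The two orbits $\varphi_A,\varphi_B$ of $\dot\varphi=-\nabla U(\varphi)$ that leave the saddle converge to $A$ and $B$.*

Write $H_A,H_B$ for the Hessians at the minima. Choose coordinates in which the Hessian at the saddle is $H_\star=\operatorname{diag}(-\lambda,H_\perp)$ and $\varphi_B$ leaves along $+e_1$. Put $|H_\star|=\operatorname{diag}(\lambda,H_\perp)$. The Eyring–Kramers rate is

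$$k=\frac{\lambda}{2\pi}\sqrt{\frac{\det H_A}{\det|H_\star|}}\;e^{U(A)/\epsilon}. \tag{2}$$

**Transition path ensemble.** Fix small closed balls $\mathcal A,\mathcal B$ around $A,B$. A *reactive segment* runs from a last visit to $\mathcal A$ to the next visit to $\mathcal B$, with time shifted to start at zero. Along the stationary solution of (1), segments belonging to a measurable set $E$ occur with frequency $\nu\,\mathcal R(E)$. The probability measure $\mathcal R$ is the transition path ensemble. The total frequency is the capacity $\nu=\epsilon\int|\nabla\tilde q|^2d\pi$, where $\tilde q$ is the committor (Lu & Nolen, 2015). We use the capacity asymptotics of Bovier et al. (2004),

$$\nu/\pi(\mathcal A)=(1+o(1))\,k. \tag{3}$$

Only the inequality $\le$, which comes from the Dirichlet principle, enters the proofs.

**Action functional.** A *Gaussian path* is a solution of $dX_t=u_t(X_t)\,dt+\sqrt{2\epsilon}\,dW_t$ on $[0,T]$ with a nondegenerate Gaussian initial law and drift

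$$u_t(x)=\dot m_t+K_t(x-m_t).$$

Here $m_t=\mathbb EX_t$, and $\dot m,K$ are bounded and measurable. Its marginals are $q_t=\mathcal N(m_t,\Sigma_t)$, where $\dot\Sigma=K\Sigma+\Sigma K^\top+2\epsilon I$. We denote the path by $q$. Its Doob action is

$$S[q]=\frac1{4\epsilon}\int_0^T\!\!\int|u_t+\nabla U|^2\,q_t\,dx\,dt. \tag{4}$$

This is the action of Du et al. (2024), with $2\epsilon v_t=u_t+\nabla U$. A *Gaussian transition* is a Gaussian path, of any duration, between the local equilibria

$$q_0=\gamma_A:=\mathcal N(A,\epsilon H_A^{-1}),\qquad q_T=\gamma_B:=\mathcal N(B,\epsilon H_B^{-1}).$$

### 3.2 The sharp value of the Gaussian action

For $i\in\{A,B\}$, define

$$J_i=\int_{-\infty}^\infty\big|\nabla^3U(\varphi_i)[\dot\varphi_i,\dot\varphi_i]\big|^2dt,\qquad \sigma_i=\Big(\frac{2\epsilon}{J_i}\Big)^{1/4}.$$

We show in Appendix A.1 that $0<J_i<\infty$ always holds.

**Theorem 3.1 (Eyring–Kramers law for Gaussian paths).** *Under Assumption 3.1, the infimum over all Gaussian transitions and all $T>0$ satisfies*

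$$\inf S=-\log k-\log\frac{2\pi\lambda\,\sigma_A\sigma_B}{\sqrt e}+o(1). \tag{5}$$

*For any Gaussian transitions with $S[q]=\inf S+o(1)$, there are times $t_A,t_B$ such that, locally uniformly in $t$,*

$$m_{t_B+t}\to\varphi_B(t),\qquad \sigma_B^{-2}\,\Sigma_{t_B+t}\to\dot\varphi_B(t)\dot\varphi_B(t)^\top. \tag{6}$$

*The same limits hold for $A$, with $t_A-t$ in place of $t_B+t$.*

The leading term of (5) is the quasipotential divided by $\epsilon$, as in Anonymous (2026). The next term is $\frac12\log(1/\epsilon)$. Thus the variational rate estimate $e^{-S}/T$ is too small by a factor at least of order $T/\sqrt\epsilon$, however well the model is trained. Formula (5) also supplies the correction, and (6) shows that $\sigma_A,\sigma_B$ can be read from the learned covariance.

The mechanism is as follows. The ascent and the descent can each be shifted in time at no leading-order cost. A Gaussian imitates a random shift $\varphi(t+\sigma\xi)$ only to first order in $\xi$. The missing quadratic term costs $J\sigma^4/(8\epsilon)$, while the entropy of the shift contributes $-\log\sigma$. These balance at $\sigma=\sigma_i$.

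Resting at $\gamma_A$ costs $O(\epsilon)$ per unit time. A nearly optimal action therefore does not identify a physical transit time.

### 3.3 Mixtures

**Theorem 3.2 (Lower bound for mixtures).** *Suppose Assumption 3.1 holds and $\varphi_B$ is not contained in a line. Let $1\le T\le\epsilon^{-o(1)}$. Consider a diffusion with noise $\sqrt{2\epsilon}\,dW$ and any adapted drift $u_t$, with $X_0\sim\gamma_A$ and $X_T\sim\gamma_B$. Suppose each marginal is a mixture of at most $N$ log-concave densities. Then $S=\frac1{4\epsilon}\mathbb E\int_0^T|u_t+\nabla U(X_t)|^2dt$ satisfies*

$$e^{-S}/T\le N\,\epsilon^{1/4-o(1)}\,k.$$

The weights and components may depend arbitrarily on time. To estimate $k$ within a constant factor in this way, one needs $N\ge\epsilon^{-1/4+o(1)}$.

## 4 A time-averaged Doob's Lagrangian

Both losses come from having to specify when the transition happens. The rate and the ensemble $\mathcal R$ do not depend on this information. We discard it by setting

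$$\rho(x)=\int_0^Tq_t(x)\,dt,\qquad \bar u(x)=\frac1{\rho(x)}\int_0^Tq_t(x)\,u_t(x)\,dt,$$

$$\bar S[q]=\frac1{4\epsilon}\int|\bar u+\nabla U|^2\rho\,dx,\qquad \mathcal L[q]=\bar S[q]+\log T+1. \tag{7}$$

Cauchy–Schwarz gives $\bar S\le S$. The term $\log T+1$ is the entropy of an exponential waiting time with mean $T$.

To estimate $\bar S$, draw $t$ uniformly from $[0,T]$, draw $x\sim q_t$, and evaluate $T|\bar u(x)+\nabla U(x)|^2/(4\epsilon)$. As in DL, this takes one force evaluation and no trajectory. The additional work is the one-dimensional quadrature for $\bar u(x)$, which does not involve $U$.

**Theorem 4.1 (Asymptotic exactness).** *Under Assumption 3.1, the following hold.*

*(i) The infimum over Gaussian transitions with $T\ge1$ satisfies*

$$\inf\mathcal L=-\log k+o(1).$$

*It is attained up to $o(1)$ by a path whose mean traverses the minimum energy path once, with $T\sim\log^3(1/\epsilon)$.*

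*(ii) Take any such transitions with $\mathcal L[q]=\inf\mathcal L+o(1)$, and solve*

$$dX_t=\bar u(X_t)\,dt+\sqrt{2\epsilon}\,dW_t,\qquad X_0\sim\gamma_A. \tag{8}$$

*With probability tending to one, this process has a first reactive segment. The total variation distance between the law of that segment and $\mathcal R$ tends to zero.*

Part (ii) covers every bounded statistic of a reactive trajectory. In particular, (8) reproduces the distribution of physical transit times and the backtracking near the saddle.

## 5 Conclusion

Gaussian DL gets the barrier right and misses the prefactor by an explicit power of the temperature. On a curved channel, no bounded mixture repairs this. Time averaging does, and it also recovers the transition path ensemble.

These results concern global asymptotic minimizers for reversible overdamped dynamics across one saddle, in fixed dimension. They do not establish convergence of a training algorithm. The lower bounds apply to diagonal covariances, while the matching constructions use full ones. Intermediate wells and second-order dynamics remain open.

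## A Theoretical Supplements

### A.1 Preliminaries

Write $x=(x^1,x^\perp)$ and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. Error terms for random vectors refer to this norm. Along a Gaussian path, put

$$Z_t=X_t-m_t,\qquad \bar H_t=\mathbb E\nabla^2U(X_t),\qquad a_t=u_t(X_t)+\nabla U(X_t).$$

Taylor expansions under Gaussians with bounded parameters are justified by polynomial growth and the equivalence of Gaussian moments.

**Time reversal.** Define

$$p_t=u_t-\epsilon\nabla\log q_t,\qquad f_t=\nabla U+\epsilon\nabla\log q_t,\qquad F(q_t)=\mathbb EU(X_t)-\tfrac\epsilon2\log\det(2\pi e\Sigma_t).$$

Then $\partial_tq+\nabla\cdot(qp)=0$ and $\frac d{dt}F(q_t)=\mathbb E\,p_t\cdot f_t$. Hence

$$S[q]=\frac1{4\epsilon}\int_0^T(\|p_t\|^2+\|f_t\|^2)\,dt+\frac{F(q_T)-F(q_0)}{2\epsilon}. \tag{9}$$

Reversing time and the sign of $p$ gives another Gaussian path $q^{\rm rev}$, with

$$S[q]=S[q^{\rm rev}]+(F(q_T)-F(q_0))/\epsilon. \tag{10}$$

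**Hermite decomposition.** By Gaussian integration by parts, $R_t=\nabla U(X_t)-\mathbb E\nabla U(X_t)-\bar H_tZ_t$ is orthogonal to affine functions of $X_t$. Thus

$$\|a_t\|^2=|\dot m_t+\mathbb E\nabla U(X_t)|^2+\|(K_t+\bar H_t)Z_t\|^2+\|R_t\|^2. \tag{11}$$

Projection onto Hermite polynomials of degree two gives

$$\|R_t\|^2\ge\tfrac12\sum_j\operatorname{tr}\big[(\mathbb E\nabla^2\partial_jU(X_t)\,\Sigma_t)^2\big]. \tag{12}$$

**The linearized flow.** We treat $\varphi=\varphi_B$; the other branch is symmetric. Normalize time so that $\varphi(t)=e^{\lambda t}e_1+O(e^{2\lambda t})$ as $t\to-\infty$. Fix $\mu>0$ below all eigenvalues of $H_A,H_B,H_\perp$, and set $w(t)=\min(e^{\lambda t},e^{-\mu t})$. The derivatives of $\varphi$ are $O(w)$.

The largest eigenvalue of $-\nabla^2U(\varphi(t))$ is at most $\dot w/w+Cw$. The propagator of $\dot z=-\nabla^2U(\varphi)z$ therefore satisfies

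$$|\Phi(t,r)|\le Cw(t)/w(r)\quad(r\le t),\qquad \Phi(t,r)\dot\varphi(r)=\dot\varphi(t). \tag{13}$$

Differentiating the gradient flow twice gives

$$\dddot\varphi+\nabla^2U(\varphi)\ddot\varphi=-\nabla^3U(\varphi)[\dot\varphi,\dot\varphi]. \tag{14}$$

Clearly $J_B<\infty$. If $J_B=0$, then $\ddot\varphi$ solves the linearized equation and decays at $-\infty$. Such solutions form a one-dimensional space, so $\ddot\varphi=c\dot\varphi$. This is impossible, since $\dot\varphi\ne0$ decays at both ends.

**Passage through the saddle.** The closures of $\Omega_A$ and $\Omega_B$ meet only at the origin, near which they lie in opposite cones around the $e_1$ axis. Consider continuous paths in $\{U\le o(1)\}$ joining fixed compact subsets of $\Omega_A$ and $\Omega_B$. By compactness, they must meet $\{x^1=0\}$ at distance $o(1)$ from the origin.

**Initial law.** Let $\mathbb P$ be the law of (1) started from $\pi(\cdot\mid\mathcal A)$, and let $\tau$ be the hitting time of $\mathcal B$. Suppose a controlled process starts from $\gamma_A$ and has action at most $S=O(1/\epsilon)$ up to a finite stopping time. Let $\mathbb Q$ be its law conditioned on $X_0\in\mathcal A$.

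The conditioning removes exponentially small mass, and Laplace's method gives $D_{\rm KL}(\gamma_A(\cdot\mid\mathcal A)\,\|\,\pi(\cdot\mid\mathcal A))\to0$. By Girsanov's theorem, up to that stopping time,

$$D_{\rm KL}(\mathbb Q\|\mathbb P)\le S+o(1). \tag{15}$$

### A.2 Proof of Theorem 3.1: lower bound and minimizers

**Lemma A.1 (Localization).** *If Gaussian transitions satisfy $\epsilon S\le-U(A)+o(1)$, then $\sup_t|\Sigma_t|\to0$. Moreover, there are times $t_0$ with $m_{t_0}^1=0$ and $m_{t_0}\to0$.*

*Proof.* Let $G_A$ equal $-U$ on $\Omega_B$ and $U$ elsewhere. Let $G_B$ equal $-U$ on $\Omega_A$ and $U$ elsewhere. These functions are locally Lipschitz, with $|\nabla G_i|\le|\nabla U|$ and $G_A+G_B=2U_+$. The functions $g_i(t)=\mathbb EG_i(X_t)$ satisfy $|\dot g_i|\le\|p_t\|\,\|\nabla U(X_t)\|$. Integration by parts gives

$$\|f_t\|^2\ge\|\nabla U(X_t)\|^2-2\epsilon\,\mathbb E\Delta U(X_t)\ge(1-C\epsilon)\|\nabla U(X_t)\|^2-C\epsilon.$$

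So $|\dot g_i|\le(1+o(1))\|p_t\|\|f_t\|$ whenever $\|\nabla U(X_t)\|^2\ge\sqrt\epsilon$.

At all other times, $q_t$ is uniformly close to a point mass at a critical point. Indeed, these Gaussians have bounded second moments, and each limit is a Gaussian supported on a finite set. The values taken by $g_i$ at these times therefore form a set of measure $o(1)$.

Apply this to $g_A$ on $[0,t]$ and to $g_B$ on $[t,T]$. Uniformly in $t$,

$$2\mathbb EU_+(X_t)-U(A)-U(B)\le(1+o(1))\int_0^T\|p_r\|\|f_r\|\,dr+o(1).$$

By (9), the right side is at most $-U(A)-U(B)+o(1)$. Hence $\sup_t\mathbb EU_+(X_t)\to0$.

Every limit of the $q_t$ is thus a Gaussian supported in the compact set $\{U\le0\}$, and so is a point mass. This gives $\sup_t|\Sigma_t|\to0$ and $\sup_tU(m_t)\le o(1)$. Passage through the saddle provides $t_0$. □

For $0<\eta<1$, put $\Lambda_i^\eta(\sigma)=-\log(\lambda\sigma)+(1-\eta)J_i\sigma^4/(8\epsilon)$. Then

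$$\min_{\sigma>0}\Lambda_i^\eta(\sigma)=\tfrac14-\log(\lambda\sigma_i)+\tfrac14\log(1-\eta). \tag{16}$$

**Lemma A.2 (Cost of leaving the saddle).** *Consider Gaussian paths ending at $\gamma_B$, with action $D$. Suppose that $m_0^1=0$, that $\sup_t|\Sigma_t|\to0$, and that $\omega^2:=\|X_0\|^2+\epsilon D+\epsilon\to0$. For each $\eta$ there are numbers $\sigma=\sigma(\epsilon)>0$ such that, for small $\epsilon$,*

$$D\ge\frac{\lambda(\Sigma_0)_{11}}{2\epsilon}+\Lambda_B^\eta(\sigma)-\eta\Big(1+\frac{\|X_0\|^2}{\epsilon}\Big)-C_\eta\frac{\omega^3}\epsilon. \tag{17}$$

*After a time shift, $m_t\to\varphi_B(t)$ locally uniformly. If $\sigma\ge\omega^{3/4}$, then also $|\sigma^{-2}\Sigma_t-\dot\varphi_B\dot\varphi_B^\top|\le\eta$ for $|t|\le1/\eta$. The same statements hold for $A$.*

*Proof.* Fix a small $\delta>0$. Constants $C$ do not depend on $\delta$, and $o(1)$ refers to fixed $\delta$.

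**1. Estimates near the saddle.** Let $t_1$ be the first time at which $\|X_t\|=\delta$. Write

$$dX_t=(-H_\star X_t+n_t+a_t)\,dt+\sqrt{2\epsilon}\,dW_t,\qquad n_t=H_\star X_t-\nabla U(X_t).$$

On $[0,t_1]$ we have $\|n_t\|\le C\delta\|X_t\|$ and $\|n_t-\mathbb En_t\|\le C\delta\|Z_t\|$. Also $\int\|a_t\|^2dt\le4\omega^2$. Gronwall's inequality shows that $t_1\to\infty$.

Integrating $X^\perp$ forward from $0$ and $X^1$ backward from $t_1$ gives

$$\|X_t\|\le C\omega+\delta e^{-\lambda(t_1-t)}+C\delta\int_0^te^{-\mu(t-r)}\|X_r\|\,dr+C\delta\int_t^{t_1}e^{-\lambda(r-t)}\|X_r\|\,dr.$$

Both integral operators map $G(t)=\omega+\delta e^{-3\lambda(t_1-t)/4}$ to a function bounded by $CG$. For small $\delta$, it follows that

$$\|X_t\|\le CG(t),\qquad 0\le t\le t_1. \tag{18}$$

The same argument for $Z$, with a constant weight, gives $\sup_{t\le t_1}\|Z_t\|\le C(\omega+\|Z^1_{t_1}\|)$. The forward equation then gives

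$$\|Z^\perp_{t_1}\|\le C(\omega+\delta\|Z^1_{t_1}\|). \tag{19}$$

**2. The mean follows $\varphi_B$.** We have $\dot m=-\nabla U(m)+O(|\Sigma|)+\mathbb Ea$ while $m$ stays bounded. Subsequential limits of $m_{t_1+\cdot}$ thus solve the gradient flow. By (18), they tend to the saddle at $-\infty$, so they lie on one of the two branches.

In a thin band $\{-2c\le U\le-c\}$ without critical points, $\frac d{dt}U(m)\le|\mathbb Ea|^2$ for small $\epsilon$. Since $\int|\mathbb Ea|^2\to0$, the mean cannot cross such a band upward. It cannot change wells after $t_1$, so the branch is $\varphi=\varphi_B$.

Therefore $m_{t_1+t}\to\varphi(t_\delta+t)$, where $t_\delta$ is the first time at which $|\varphi|=\delta$. Also $T-t_1\to\infty$, because $\varphi$ never reaches $B$. Define $\sigma$ by

$$\|Z^1_{t_1}\|=\lambda\sigma\,m^1_{t_1}.$$

Since $m^1_{t_1}=\delta(1+O(\delta))$, we have $\sigma\to0$.

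**3. The entropy cost before $t_1$.** Solve $\dot\ell=\bar H_t\ell$, with $\ell_{t_1}$ a positive multiple of $e_1$ and $|\ell_0|=1$. As $|\bar H_t-H_\star|\le C\delta$, a cone $|\ell^\perp|\le C'\delta\ell^1$ is invariant backward in time. Hence

$$\ell_0=e_1+O(\delta),\qquad \tfrac d{dt}\log|\ell_t|=-\lambda+O(\delta).$$

The variable $Y=\ell_{t_1}\cdot X_{t_1}$ has some mean $y>0$ and standard deviation $\lambda\sigma y$.

Compare $X$ with the linear diffusion that has the same initial law and drift $-\mathbb E\nabla U(X_t)-\bar H_t(x-m_t)$. By Girsanov's theorem and (11), their relative entropy on $[0,t_1]$ is at most the action $D_1$ on that interval. For the comparison process, $Y$ given $X_0$ is Gaussian with mean $\ell_0\cdot X_0+y_0$ and variance

$$v=2\epsilon\int_0^{t_1}|\ell_t|^2dt=(1+O(\delta))\,\epsilon/\lambda.$$

Here $y_0=\int_0^{t_1}\ell_t\cdot(\bar H_tm_t-\mathbb E\nabla U(X_t))\,dt$. By (18),

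$$|y_0|\le C\int_0^{t_1}|\ell_t|\,G(t)^2dt\le C(\omega^2+\delta^2|\ell_{t_1}|)\le C(\omega^2+\delta y).$$

Apply data processing to $(X_0,Y)$, and bound the conditional entropy of $Y$ by its entropy. This gives

$$D_1\ge\frac{\mathbb E(Y-\ell_0\cdot X_0-y_0)^2}{2v}+\frac12\log\frac{v}{e\lambda^2\sigma^2y^2}.$$

Split the expectation into squared mean and variance. Use $m^1_0=0$, $\sigma\to0$, and $(\alpha-\beta)^2\ge(1-\delta)\alpha^2-\beta^2/\delta$. The expectation is then at least

$$(1-C\delta)y^2+(\Sigma_0)_{11}-C\delta\|X_0\|^2-C_\delta\omega^4.$$

Minimizing the resulting bound over $y>0$ yields

$$D_1\ge\frac{\lambda(\Sigma_0)_{11}}{2\epsilon}-\log(\lambda\sigma)-C\delta\Big(1+\frac{\|X_0\|^2}\epsilon\Big)-C_\delta\frac{\omega^4}\epsilon. \tag{20}$$

**4. The nonlinear cost after $t_1$.** If $\sigma<\omega^{3/4}$, the quartic term in (17) is absorbed by its last error term, and (20) suffices.

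Otherwise $\omega=o(\sigma)$. By (19), $Z_{t_1}=\sigma\xi\dot\varphi(t_\delta)+O(\sigma\delta^2)$ for a standard normal $\xi$. Shift time so that $t_1$ becomes $t_\delta$. On bounded intervals, $Z$ solves $\dot Z=-\bar H_tZ$ up to control and noise terms whose effect is $O_\delta(\omega)$. Moreover, $\bar H_t\to\nabla^2U(\varphi(t))$. For fixed $L<-t_\delta$, (13) gives

$$Z_t/\sigma=\xi\dot\varphi(t)+O(\delta)+o(1),\qquad |t|\le L.$$

By (11) and (12), the action on $[-L,L]$ is at least

$$\frac{\sigma^4}{8\epsilon}\Big(\int_{-L}^L|\nabla^3U(\varphi)[\dot\varphi,\dot\varphi]|^2dt-C_L\delta-o(1)\Big).$$

Add this to (20). Choose $L$ large, and then $\delta$ small, in terms of $\eta$. □

**The lower bound in (5).** It suffices to consider transitions whose action exceeds the right side of (5) by at most one. Take $t_0$ from Lemma A.1, and write $X=X_{t_0}$ and $\Sigma=\Sigma_{t_0}$. Let $D_B$ be the action after $t_0$, and let $D_A$ be the action of the reversed path before $t_0$. By (10),

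$$S+F(\gamma_A)/\epsilon=F(q_{t_0})/\epsilon+D_A+D_B. \tag{21}$$

Since $F(q_{t_0})\ge-o(1)$, we have $\epsilon(D_A+D_B)\to0$. Lemma A.2 applies to both halves, with parameters $\sigma',\sigma''$.

Expand $U$ at the saddle. Because $\mathbb EX^1=0$, the two terms $\lambda\Sigma_{11}/(2\epsilon)$ turn $H_\star$ into $|H_\star|$. With $\omega^2=\|X\|^2+\epsilon(D_A+D_B+1)$, we obtain

$$\begin{aligned}S+\frac{F(\gamma_A)}\epsilon\ge{}&\frac{\mathbb E\,X\cdot(|H_\star|-5\eta I)X}{2\epsilon}-\frac12\log\det(2\pi e\Sigma)\\&+\Lambda_A^\eta(\sigma')+\Lambda_B^\eta(\sigma'')-2\eta-C_\eta\frac{\omega^3}\epsilon.\end{aligned} \tag{22}$$

The left side is at most $C\log(1/\epsilon)$. For small $\eta$ and $\epsilon$, the first four terms on the right are nonnegative. Thus $\|X\|^2\le C\epsilon\log(1/\epsilon)+C_\eta\omega^3$.

By (21), the same bound holds for $\omega^2$. Since $\omega\to0$, we get $\omega^2=O(\epsilon\log(1/\epsilon))$, and hence $\omega^3/\epsilon\to0$.

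The first line on the right of (22) is at least $-\frac12\log\det(2\pi\epsilon(|H_\star|-5\eta I)^{-1})$. Also,

$$F(\gamma_A)/\epsilon=U(A)/\epsilon-\tfrac12\log\det(2\pi\epsilon H_A^{-1})+o(1). \tag{23}$$

Using (16) and letting $\eta\to0$ gives

$$S\ge-\frac{U(A)}\epsilon+\frac12\log\frac{\det|H_\star|}{\det H_A}+\frac12-\log(\lambda^2\sigma_A\sigma_B)-o(1). \tag{24}$$

By (2), this is the lower bound in (5).

Suppose equality holds up to $o(1)$. Then each $\Lambda_i^\eta$ in (22) is within $O(\eta)$ of its minimum. Hence $\sigma'/\sigma_A$ and $\sigma''/\sigma_B$ are $1+O(\sqrt\eta)$, and both $\sigma'$ and $\sigma''$ exceed $\omega^{3/4}$. The last part of Lemma A.2 gives (6) when $\eta\to0$ slowly.

### A.3 Proof of Theorem 3.1: upper bound

Put $\delta=\epsilon^{1/8}$, $\varphi=\varphi_B$ and $H(t)=\nabla^2U(\varphi(t))$.

**1. Free relaxation.** Suppose $K_t=-H(t)$ from a time $t_2$ with $e^{\lambda t_2}\asymp\delta$. By (13),

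$$\|Z_t-\Phi(t,t_2)Z_{t_2}\|\le C\sqrt\epsilon\,(1+w(t)/\delta). \tag{25}$$

We run such paths until $t_3=\log^2(1/\epsilon)$. In each use below, $m_{t_3}-B$ and $\Sigma_{t_3}-\epsilon H_B^{-1}$ are smaller than every power of $\epsilon$. We then interpolate $(m,\Sigma)$ linearly to $\gamma_B$ in unit time, with $K=(\dot\Sigma/2-\epsilon I)\Sigma^{-1}$. This last step costs $O(\epsilon)$.

If $m=\varphi$ and $|\Sigma_{t_2}|=O(\epsilon)$, we call the resulting path a *free relaxation*. Its action is at most

$$C\epsilon^{-1}\int_{t_2}^{t_3}\|Z_t\|^4dt+O(\epsilon)=O\big(\epsilon\delta^{-4}+\epsilon\log^2(1/\epsilon)\big)=o(1). \tag{26}$$

**2. An optimal descent.** We now start from $q_\star=\mathcal N(0,\epsilon|H_\star|^{-1})$. Put $y=\sqrt{\epsilon/\lambda}$ and $\sigma=\sigma_B$. Define $t_0,t_2$ by $e^{\lambda t_0}=y$ and $e^{\lambda t_2}=\delta$. On $[t_0,t_3]$, set

$$g(t)=y^2+\lambda^2\sigma^2e^{2\lambda t},\qquad \kappa(t)=\frac{2\lambda y^2}{g(t)}\mathbf 1_{t\le t_2},\qquad K_t=-H(t)-\kappa(t)e_1e_1^\top,$$

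$$\tilde m=\varphi+\tfrac12\sigma^2\ddot\varphi,\qquad m_t=\tilde m_t-e^{-\lambda(t-t_0)}\tilde m_{t_0}.$$

Let $Z^\circ$ solve the fluctuation equation with the same noise and with $H_\star$ in place of $H(t)$. Start it from $Z_{t_0}$, with the first coordinate rescaled to have variance $g(t_0)$. Since $\dot g=2(\lambda-\kappa)g+2\epsilon$, this coordinate has variance $g(t)$ up to $t_2$. The other coordinates are $O(\sqrt\epsilon)$.

The propagator of $Z^\circ$ is bounded by $\sqrt{g(t)/g(r)}$, and $\int_{t_0}^{t_2}|H-H_\star|\le C\delta$. Gronwall's inequality gives

$$\|Z_t-Z^\circ_t\|\le C\delta\sqrt{g(t)},\qquad t\le t_2. \tag{27}$$

As $\sqrt\epsilon\asymp\sigma\delta^2$, it follows that $Z_{t_2}=\sigma\xi\dot\varphi(t_2)+O(\sigma\delta^2)$, with $\xi$ standard normal. By (13) and (25), $Z_t=\sigma\xi\dot\varphi(t)+O(\sqrt\epsilon+\sigma\delta w)$ for $t\ge t_2$. Consequently, throughout $[t_0,t_3]$,

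$$\Sigma_t=\sigma^2\dot\varphi\dot\varphi^\top+O(\mathcal E_t),\qquad \mathcal E_t:=\epsilon+\delta\sqrt\epsilon\,w(t),\qquad \int\mathcal E_t^2\,dt=o(\epsilon).$$

**3. Its cost.** We evaluate the three terms of (11). Both $m-\varphi$ and $\Sigma$ are $O(\sqrt\epsilon)$, so

$$\mathbb E\nabla U(X_t)=\nabla U(\varphi)+H(t)(m-\varphi)+\tfrac12\nabla^3U(\varphi):\Sigma_t+O(\epsilon).$$

Using (14) and $\tilde m_{t_0}=ye_1+O(\epsilon)$, we find

$$\dot m_t+\mathbb E\nabla U(X_t)=2\lambda ye^{-\lambda(t-t_0)}e_1+O(\mathcal E_t).$$

The first term therefore contributes $\frac12+o(1)$.

Next, $K+\bar H=-\kappa e_1e_1^\top+O(\sqrt\epsilon)$. By (27), the second term contributes

$$(1+O(\delta))\int_{t_0}^{t_2}\frac{\lambda y^2}{g(t)}\,dt+o(1)=-\log(\lambda\sigma)+o(1).$$

Finally, $\|R_t\|=2^{-1/2}\sigma^2|\nabla^3U(\varphi)[\dot\varphi,\dot\varphi]|+O(\mathcal E_t)$. The third term contributes $J_B\sigma^4/(8\epsilon)+o(1)=\frac14+o(1)$.

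Thus $D_B=\frac34-\log(\lambda\sigma_B)+o(1)$. Construct the descent to $A$ in the same way, reverse it, and concatenate the two paths. Since

$$F(q_\star)/\epsilon=-1-\tfrac12\log\det(2\pi\epsilon|H_\star|^{-1})+o(1),$$

equations (21) and (23) give equality in (24), up to $o(1)$. □

### A.4 Proof of Theorem 3.2 (Mixtures)

Fix a small $\eta>0$ and put $\varrho=\epsilon^{1/2-\eta}$. We may assume $S+\log(kT)\le\log(1/\epsilon)$, so that (15) applies.

Shift time so that $\varphi=\varphi_B$ has nonzero curvature at $\varphi(0)$. Let $\mathcal O\Subset\Omega_B$ be a small ball about this point, which the orbit meets in a single arc. Shrink $\mathcal B$ so that the orbit reaches it only after leaving $\overline{\mathcal O}$. Fix $\Delta>0$ with $\varphi([-2\Delta,2\Delta])\subset\mathcal O$.

Let $t_*$ be the first time, on the original clock, at which the first reactive segment meets the disc in $\mathcal O$ normal to the orbit at $\varphi(0)$. For a large constant $C_1$, let $\mathcal G$ be the event that $\Delta\le t_*\le\tau\le T$ and

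$$|X_t-\varphi(t-t_*)|\le C_1\varrho$$

for all $t\in[t_*-\Delta,t_*]$ and all $t\le T$ with $X_t\in\mathcal O$.

**1. True transitions stay in a thin tube.** Apply Dynkin's formula to a smooth function of $U$ that rises from $0$ to $1$ on $[z-\epsilon,z]$. Since $\mathbb P$ is bounded by the stationary law divided by $\pi(\mathcal A)$,

$$\mathbb P\big(\sup_{t\le T}U(X_t)\ge z\big)\le\epsilon^{-C}kTe^{-z/\epsilon},\qquad 0\le z\le1. \tag{28}$$

Discard the paths on which $U$ reaches $\varrho^2$ by time $T$. Discard also those on which, after $U$ first reaches $0$, an increment of $\sqrt{2\epsilon}\,W$ over a time at most one exceeds $\varrho$ before time $T$. By (28) and the strong Markov property, the discarded probability is at most $kT\exp(-\epsilon^{-\eta})$.

Consider a remaining path with $\tau\le T$. Before entering $\mathcal O$, it crosses $\{x^1=0\}$ near the saddle, at a time $t'$. There $0\le U\le\varrho^2$, so $|X_{t'}|\le C\varrho$. Subtract from $X_t$ the convolution $\sqrt{2\epsilon}\int_{t'}^te^{-(t-r)}dW_r$, which is pathwise $O(\varrho)$. The difference solves $\dot x=-\nabla U(x)+O(\varrho)$.

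The local unstable manifold attracts exponentially. The path therefore leaves a fixed neighborhood of the saddle within $O(\varrho)$ of a branch. By (13), it then follows a time shift of that branch with error $O(\varrho)$ until time $T$. The branch is $\varphi_B$, because $\tau\le T$. Hence

$$\mathbb P(\tau\le T,\ \mathcal G^c)\le kT\exp(-\epsilon^{-\eta}).$$

**2. Their timing is spread out.** In the stationary process, the times $t_*$ attached to successive reactive segments form a stationary point process of intensity at most $\nu$. By (3), $\mathbb P(\mathcal G,\,t_*\in\Theta)\le2k|\Theta|$ for every deterministic $\Theta\subset[0,T]$.

Apply data processing to the partition into

$$\mathcal G\cap\{t_*\in\Theta\},\qquad \mathcal G\cap\{t_*\notin\Theta\},\qquad \{\tau\le T\}\setminus\mathcal G,\qquad \{\tau>T\}.$$

The last event has exponentially small $\mathbb Q$-probability, since $X_T\sim\gamma_B$. We obtain

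$$S+\log(kT)\ge\mathbb Q(\mathcal G,\,t_*\in\Theta)\log\frac T{|\Theta|}+\epsilon^{-\eta}\,\mathbb Q(\mathcal G^c)-C. \tag{29}$$

In particular, $\mathbb Q(\mathcal G^c)\le C\epsilon^\eta\log(1/\epsilon)$.

**3. A mixture has few available timings.** Let $\mathcal T$ be the set of points within $C_1\varrho$ of $\varphi([-\Delta,0])$. Let $\theta(x)$ be the parameter of the nearest point of this arc. Let $\mathcal D$ consist of the points of $\mathcal O$ farther than $C_1\varrho$ from the orbit. By curvature, if $x,x'\in\mathcal T$ and $|\theta(x)-\theta(x')|\ge C_2\sqrt\varrho$, their midpoint lies in $\mathcal D$.

A law $\mathsf q$ with log-concave density satisfies $\mathsf q((E+E')/2)\ge\sqrt{\mathsf q(E)\mathsf q(E')}$ (Prékopa, 1971). So lower and upper tails of $\theta$ in $\mathcal T$, each of mass greater than $\mathsf q(\mathcal D)$, cannot be $C_2\sqrt\varrho$ apart. There is therefore an interval $I$ of length $C_2\sqrt\varrho$ with

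$$\mathsf q(\mathcal T\cap\{\theta\notin I\})\le2\,\mathsf q(\mathcal D).$$

Choose such an interval for every component at every time $t_j\in\Delta\mathbb Z\cap[0,T]$. A visit to $\mathcal D$ implies $\mathcal G^c$. The probability that some $X_{t_j}\in\mathcal T$ has its parameter outside all intervals chosen for $t_j$ is thus at most $CT\epsilon^\eta\log(1/\epsilon)=o(1)$.

On $\mathcal G$, some grid time satisfies $X_{t_j}\in\mathcal T$ and $t_*=t_j-\theta(X_{t_j})+O(\varrho)$. With $\mathbb Q$-probability $1-o(1)$, the time $t_*$ therefore lies in a deterministic set $\Theta\subset[0,T]$ with $|\Theta|\le CTN\sqrt\varrho$. By (29),

$$S+\log(kT)\ge\big(\tfrac14-\tfrac\eta2-o(1)\big)\log(1/\epsilon)-\log N.$$

Let $\eta\to0$. □

### A.5 Proof of Theorem 4.1: lower bound and path law

It suffices to consider transitions with $T\ge1$ and $\mathcal L\le-\log k+1$. In particular, $\bar S=O(1/\epsilon)$.

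**1. A stopping time for (8).** The drift $\bar u$ is smooth and grows at most linearly. Let $\bar{\mathsf L}$ be the generator of (8), and put $\mathsf c=\gamma_B/\rho$. Integrating the Fokker–Planck equation of $q$ over time gives

$$(\bar{\mathsf L}^*-\mathsf c)\rho=-\gamma_A.$$

Let $\zeta$ be the time at which $\int_0^t\mathsf c(X_r)\,dr$ reaches an independent unit exponential variable.

For smooth $f\ge0$, solve $(\bar{\mathsf L}-\mathsf c)\psi=-f$ in a ball, with zero boundary values. Then $\psi\ge0$, its outward normal derivative is nonpositive, and Green's identity gives $\int\psi\gamma_A\le\int f\rho$. Use the Feynman–Kac formula and let the radius grow. This yields

$$\mathbb E\int_0^\zeta f(X_t)\,dt\le\int f\rho\,dx,$$

which extends to all measurable $f\ge0$.

Taking $f=1$ gives $\mathbb E\zeta\le T$. Taking $f=\mathsf c\mathbf 1_{\mathcal B^c}$ shows that $\tau>\zeta$ has probability at most $\gamma_B(\mathcal B^c)$, which is exponentially small. Taking $f=|\bar u+\nabla U|^2/(4\epsilon)$ bounds the action up to $\zeta$ by $\bar S$.

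Define $\zeta$ by the same rule under $\mathbb P$. By (15), $D_{\rm KL}(\mathbb Q\|\mathbb P)\le\bar S+o(1)$ for the paths stopped at $\zeta$.

**2. Comparison with equilibrium.** Let $\Xi$ be the first reactive segment. Bound its contribution by the sum over all reactive segments of the stationary process that end after time zero. By (3), for every measurable $E$,

$$\mathbb E_{\mathbb P}\big[e^{-\tau/T}\mathbf 1_{\Xi\in E}\big]\le\frac{\nu\,\mathcal R(E)}{\pi(\mathcal A)}\int_0^\infty e^{-t/T}dt\le(1+o(1))\,kT\,\mathcal R(E). \tag{30}$$

Define

$$\Psi=e^{-\tau/T}\mathbf 1_{\tau\le\zeta}+\epsilon k,\qquad M=\mathbb E_{\mathbb P}\Psi,\qquad d\mathbb P^\Psi=\Psi\,d\mathbb P/M.$$

Then $M\le(1+o(1))kT$ by (30), and $\mathbb E_{\mathbb Q}\log\Psi\ge-1-o(1)$ by step 1. Consequently,

$$0\le D_{\rm KL}(\mathbb Q\|\mathbb P^\Psi)\le(\mathcal L+\log k)+\log\frac M{kT}+o(1). \tag{31}$$

This proves $\inf\mathcal L\ge-\log k-o(1)$.

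Now suppose $\mathcal L+\log k\to0$. Then (31) forces $M/(kT)\to1$ and $D_{\rm KL}(\mathbb Q\|\mathbb P^\Psi)\to0$. Pinsker's inequality and (30) give, uniformly in $E$,

$$\mathbb Q(\tau\le\zeta,\ \Xi\in E)\le\mathcal R(E)+o(1).$$

Since $\mathbb Q(\tau\le\zeta)\to1$, this is convergence in total variation. Part (ii) follows once the upper bound in (i) is proved.

### A.6 Proof of Theorem 4.1: upper bound

By Cauchy–Schwarz, $\bar S$ is subadditive under concatenation. We build a path in three pieces.

Let $\chi(s)$ parametrize the unstable manifold by arclength, with $\chi(0)=0$ and $\chi'(0)=e_1$. Put $V=U\circ\chi$, so that $\nabla U(\chi)=V'\chi'$. Define

$$\delta=\epsilon^{1/8},\qquad b=\log^{-2}(1/\epsilon),\qquad \Gamma=\operatorname{diag}(b,H_\perp^{-1}),\qquad q^\pm=\mathcal N(\chi(\pm\delta),\epsilon\Gamma).$$

**1. From $\gamma_A$ to $q^-$.** Rest at $\gamma_A$, with $K=-H_A$, for a time $T_0=\log^3(1/\epsilon)$. Then follow the reversal of the free relaxation from $q^-$ to $\gamma_A$. By (26), the reversal of this whole piece has $\bar S\le S=o(1)$.

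Let $\rho_1=\int q_t\,dt$ and $j=\int q_tp_t\,dt$ over this piece, and put $\psi=U/\epsilon+\log\rho_1$. Then $\nabla\cdot j=\gamma_A-q^-$, and the averaged action is

$$\bar S_1=\int\frac{|j+\epsilon\rho_1\nabla\psi|^2}{4\epsilon\rho_1}\,dx.$$

Reversal changes only the sign of $j$. Therefore

$$\bar S_1=\int j\cdot\nabla\psi\,dx+o(1)=\mathbb E_{q^-}\psi-\mathbb E_{\gamma_A}\psi+o(1). \tag{32}$$

Since $\rho_1\ge T_0\gamma_A$, we have $\mathbb E_{\gamma_A}\psi\ge F(\gamma_A)/\epsilon+\log T_0$.

To bound $\mathbb E_{q^-}\log\rho_1$, let $\mathsf n$ be the standard normal density and put $\mathsf N(y)=\int_y^\infty\mathsf n$. With $x_-=\chi(-\delta)$, set

$$y(x)=\frac{x^1-x_-^1}{\sqrt{\epsilon b}},\qquad \tau_0=\frac{\sqrt{\epsilon b}}{\lambda\delta},\qquad g(x)=\frac{\mathsf n(y)}{\mathsf N(y)}\exp\Big(-\frac{|x-x_-|^2}{\epsilon^{7/8}}\Big).$$

Jensen's inequality gives

$$\mathbb E_{q^-}\log(\rho_1/q^-)\le\log\int g\rho_1\,dx-\mathbb E_{q^-}\log g. \tag{33}$$

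Under $q^-$, the variable $\mathsf N(y)$ is uniform. Hence $-\mathbb E_{q^-}\log g=\frac12\log(2\pi e)-1+o(1)$.

To compute $\int g\rho_1$, let $r$ denote the time elapsed along the relaxation from $q^-$. For $r\le\epsilon^{1/4}$, the variable $y$ has mean $-(1+o(1))r/\tau_0$ and variance $1+o(1)$. By dominated convergence, these times contribute

$$(1+o(1))\,\tau_0\int_0^\infty\!\!\int\mathsf n(y+z)\,\frac{\mathsf n(y)}{\mathsf N(y)}\,dy\,dz=(1+o(1))\,\tau_0.$$

For $r>\epsilon^{1/4}$, including the rest period, the mean is at distance at least $c\epsilon^{3/8}\min(e^{\lambda r},\delta^{-1})$ from $x_-$. By (13) and (25), the fluctuation is at most $C\sqrt\epsilon\min(e^{\lambda r},\delta^{-1})$. Gaussian tails and the cutoff in $g$ make the contribution of these times smaller than every power of $\epsilon$.

Thus (33) gives

$$\mathbb E_{q^-}\log\rho_1\le-\log(\lambda\delta)-1-\tfrac12\log\det(2\pi e\epsilon H_\perp^{-1})+o(1).$$

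Also $\mathbb E_{q^-}U/\epsilon=V(-\delta)/\epsilon+(d-1)/2+o(1)$. Combining these estimates with (23) and (32),

$$\bar S_1\le\frac{V(-\delta)-U(A)}\epsilon-\log(\lambda\delta T_0)-1+\frac12\log\frac{2\pi\epsilon\det H_\perp}{\det H_A}+o(1). \tag{34}$$

**2. From $q^-$ to $q^+$.** For a small fixed $s_0>0$, define

$$h(s)=\frac{\int_{-s_0}^se^{V/\epsilon}}{\int_{-s_0}^{s_0}e^{V/\epsilon}},\qquad \vartheta=\frac{h(1-h)}{\epsilon h'}.$$

Let $s$ increase from $-\delta$ to $\delta$ with $\dot s=1/\vartheta(s)$. Take $m=\chi(s)$, $\Sigma=\epsilon\Gamma$ and $K=-\Gamma^{-1}$. Differentiating $\log\vartheta$ gives

$$1/\vartheta+V'+\epsilon\vartheta'/\vartheta=2(1-h)/\vartheta. \tag{35}$$

By Laplace's method, $\vartheta\asymp(|s|+\sqrt\epsilon)^{-1}$, so this piece lasts $O(\log(1/\epsilon))$. For $\delta/2\le|s|\le\delta$, one integration by parts gives $1/\vartheta=|V'|(1+O(\epsilon/\delta^2))$. By (35), $\epsilon\vartheta'/\vartheta=O(\epsilon/\delta)$ there.

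Let $\alpha_t$ rise linearly from $0$ to $1$ during the first $\sqrt\epsilon$ units of time. Let it fall back to $0$ during the last $\sqrt\epsilon$ units, and equal $1$ in between. Put $\beta=\alpha\vartheta\chi'$.

Since $\int\partial_t(\beta_tq_t)\,dt=0$, adding $\epsilon\,\partial_t(\beta_tq_t)/q_t$ to $u_t$ leaves $\bar u$ unchanged. Cauchy–Schwarz therefore gives

$$\bar S_2\le\frac1{4\epsilon}\int\big\|\dot m+\epsilon\dot\beta+\nabla U(X_t)-(I-\alpha\chi'\chi'^\top)\Gamma^{-1}Z_t\big\|^2dt.$$

The centered part of the vector inside the norm is $M_tZ_t+O(\epsilon)$, where

$$M_t=\nabla^2U(m)-(I-\alpha\chi'\chi'^\top)\Gamma^{-1}.$$

When $\alpha=1$, we have $M_t=-\lambda e_1e_1^\top+O(\delta/b)$. The cost is then $O(b+\delta^2/b^2)$ per unit time, which totals $o(1)$. On the two ramps, the centered part costs $O(\sqrt\epsilon/b^2)=o(1)$.

By (35), the mean of the vector is

$$\chi'\Big[\frac{2(1-h)}\vartheta+\epsilon\dot\alpha\vartheta-(1-\alpha)\frac{\epsilon\vartheta'}\vartheta\Big]+O(\epsilon).$$

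The square of the first term contributes

$$\int_{-\delta}^\delta\frac{(1-h)h'}h\,ds=-\log h(-\delta)-1+o(1).$$

The cross term of the first two contributes $\int(1-h)\dot\alpha\,dt=1+o(1)$. All remaining terms contribute $O(\delta+\sqrt\epsilon/\delta^2)=o(1)$. Evaluating $h(-\delta)$ by Laplace's method, we get

$$\bar S_2\le-\frac{V(-\delta)}\epsilon+\log\delta+\frac12\log\frac{2\pi\lambda}\epsilon+o(1). \tag{36}$$

**3. From $q^+$ to $\gamma_B$.** Use the free relaxation, which costs $o(1)$ by (26).

The total duration is $T=T_0+O(\log^2(1/\epsilon))\sim T_0$. Adding (34) and (36) gives

$$\bar S+\log T+1\le-\frac{U(A)}\epsilon+\log\frac{2\pi}\lambda+\frac12\log\frac{\lambda\det H_\perp}{\det H_A}+o(1)=-\log k+o(1).$$

This proves (i) and completes the proof of (ii). □

## B Explicit constants for the benchmark double well

Up to an additive constant, the double well of Anonymous (2026) is $U(x,y)=(x^2-1)^2+2y^2-1$. Here $\lambda=4$ and $k=(2\sqrt2/\pi)e^{-1/\epsilon}$. Along the branch to $B$ we have $\dot x=4x(1-x^2)$ and $\partial_x^3U=24x$. By symmetry,

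$$J_A=J_B=\int_0^1(24x)^2\big(4x(1-x^2)\big)^3dx=\frac{1536}5.$$

Theorems 3.1 and 4.1 become

$$\inf S=\frac1\epsilon+\frac12\log\frac{3e}{10\epsilon}+o(1),\qquad \inf\mathcal L=\frac1\epsilon+\log\frac\pi{2\sqrt2}+o(1).$$
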